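\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bG}{\mathbf G}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fm}{\mathfrak m}
\newcommand{\Rb}{\mathbf R^{\mathfrak b}}
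\newcommand{\Rc}{\mathbf R^{\mathfrak c}}
\newcommand{\Rl}{\mathbf R^{\mathfrak l}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[Optimal error of the deterministic equivalent]{Optimal error of the
deterministic equivalent of sample covariance matrices under Lipschitz
concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $p\times n$ random matrices with $p\asymp n$, i.i.d.\ columns whose
second moment matrix is bounded, and Gaussian concentration for Lipschitz
functions. We find, up to constants, the worst-case distance between the expected
resolvent of the sample covariance matrix and its deterministic equivalent. Let
$\eta$ be the distance from the spectral parameter $z$ to $[0,\infty)$. If $|z|$
is below a small constant and $n\eta^2\ge C|z|\log(1/|z|)$, this distance has order
\[
n^{-1/2}\,\eta^{-2}\,|z|^{1/2-1/r}\,\min\big(r,\log(1/|z|)\big)^{1/2}
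\]
in the Schatten norm of any index $r\in[2,\infty]$. The lower bound comes from
two laws with equal mean and covariance, so it holds for every equivalent built
from these two quantities. In Frobenius norm, the exponents $11/2$ and $9$
obtained by Chouard can thus be lowered to $2$, and no further.

As an application, for $n$ random features in this class and a ridge $\lambda$
below a small constant, the effective ridge approximation of the average
predictor is uniformly consistent if and only if $n\lambda/\log n\to\infty$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a $p\times n$ random matrix with i.i.d.\ columns, let
$K=\frac1nXX^\top$ be its sample covariance matrix, and let $\Sigma=\E[K]$. When
$p$ and $n$ are large and comparable, the spectrum of $K$ is described by
$\Sigma$ and $p/n$ alone. This goes back to \cite{MP67}, and \cite{BZ08} showed
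that it survives dependence inside the columns as long as their quadratic forms
concentrate. The same universality holds for the whole resolvent
$\cG_K(z)=(K-zI_p)^{-1}$. It is close to a matrix $\bG(z)$ computed from
$\Sigma$, called its deterministic equivalent after \cite{HLN07}.

A convenient hypothesis for such results is the concentration of all Lipschitz
functions of $X$. It is preserved by the non-linear maps that occur in Machine
Learning, and it puts no lower bound on $\Sigma$. Under this hypothesis,
\cite{LC21} proved that the bias $\E[\cG_K(z)]-\bG(z)$ is $O(n^{-1/2})$ in
Frobenius norm for fixed $z$. Chouard \cite{Cho22} then let $z$ approach the
spectrum, and obtained the bounds
\begin{equation}\label{eq:chouard}
\frac{1}{n^{1/2}\,|z|^{11/2}}\quad\text{for }z<0,\qquad\qquad
\frac{|z|^{5/2}}{n^{1/2}\,\Im(z)^{9}}\quad\text{for }\Im(z)>0 .
\end{equation}
He applied them to random features, and later to multi-layer networks
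\cite{Cho23}. He also pointed out that the exponents are not optimal.

Later work has sharpened the theory in other directions. The bounds of
\cite{Lou26} and \cite{SD26} need only a few moments, but they keep $z$ in a
compact subset of $\C\setminus[0,\infty)$. The anisotropic local law of
\cite{KY17} was extended to dependent coordinates in \cite{FMPW26} and
\cite{MM26}. It reaches $\Im(z)=n^{-1+o(1)}$ on regular spectral domains, on which
$|z|$ is bounded from below and $\bG(z)$ is bounded. Small negative $z$ are
treated in \cite{CM24} and \cite{MS24} under concentration hypotheses on the
whitened columns, which do not follow from those of \cite{Cho22} when $\Sigma$
has small eigenvalues. To our knowledge, the true size of the bias over the class
of \cite{Cho22} has not been determined.

We determine it here, up to constants, in the Frobenius norm, the spectral norm
and all the Schatten norms in between. The result covers all $z$ of modulus below
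a small constant such that $n\eta^2\ge C|z|\log(1/|z|)$, where $\eta$ is the
distance from $z$ to $[0,\infty)$. In Frobenius norm, both expressions in
\eqref{eq:chouard} are replaced by $n^{-1/2}\eta^{-2}$. In spectral norm the
answer contains a factor $\sqrt{\log(1/|z|)}$, which cannot be removed. The lower
bounds compare two symmetric laws with the same covariance. They therefore apply
to any corrected equivalent that uses only the mean and the covariance.

Here is the idea of the construction. Suppose that a column $x$ has covariance
$|z|I$ on a subspace whose dimension is a small multiple of $n\eta^2/|z|^2$. The
resolvent can then be expanded in powers of $K-\Sigma$, and the first term whose
mean is not determined by $\Sigma$ involves $\E[\|x\|^2xx^\top]$. Concentration
allows a coordinate of variance $|z|$ to be of order one on an event of
probability about $|z|$, and to vanish elsewhere. It also allows the norm of the
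other coordinates to move by $\sqrt{\log(1/|z|)}$ on that same event. We move it
upwards for one law and downwards for the other. Random radial factors are a
classical source of departures from the Mar\v cenko-Pastur law (\cite{EK09},
\cite[Section 2.6]{FMPW26}). The additional ingredient here is their coupling
with rarely active coordinates.

The matching upper bound follows the two steps of \cite{Cho22}: a Leave-One-Out
(LOO) identity, then the stability of a scalar fixed point equation. To lose
nothing along the way, we bound the gradient of the resolvent by its own
imaginary part, we use the concentration of the whole matrix to sharpen a variance
bound for a single column, and we interpolate between two estimates on quadratic
forms.

Finally, \cite{JSS20} showed that the average predictor built from $n$ Gaussian
random features with ridge $\lambda$ is within $O(1/n)$ of a kernel predictor
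with a larger, effective, ridge. For concentrated features,
\cite[Theorem 9.2]{Cho22} gives the rate $n^{-1/2}\lambda^{-9/2}$, and the
remark that follows it suggests that the arguments behind the faster rate are
specific to Gaussian features. We show that the faster rate itself fails for
concentrated features. In the range of parameters above, the exact worst-case
rate is $(\log(1/\lambda)/(n\lambda))^{1/2}$.

\section{Setting}

\subsection{Notations and definitions}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a
matrix, and $\|\cdot\|_F$ for the Frobenius norm. The Schatten norm
$\|M\|_{S_r}$ is the $\ell^r$ norm of the singular values of $M$. Thus $r=2$
gives the Frobenius norm and $r=\infty$ the spectral norm. The conjugate exponent
of $r$ is $r'$. The transpose and the conjugate transpose of $M$ are $M^\top$ and
$M^\dagger$. For a random variable, $\|\xi\|_{L^q}=\E[|\xi|^q]^{1/q}$.

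A random vector $Z$ in a Euclidean space is \emph{$\sigma$-concentrated} if, for
every real $1$-Lipschitz function $f$ and every $t\ge0$,
\[
\Pp\big(|f(Z)-\E[f(Z)]|\ge t\big)\le 2e^{-t^2/(2\sigma^2)} .
\]
Matrices carry the Frobenius norm. A $\sigma$-Lipschitz image of a standard
Gaussian vector is $\sigma$-concentrated \cite{Led01}.

The spectral parameter $z$ belongs to $(-\infty,0)$ or to the open upper
half-plane $\C^+$, and $\eta=\operatorname{dist}(z,[0,\infty))$. Let $\gamma=p/n$,
let $\mu_\Sigma$ be the empirical spectral distribution of $\Sigma$, and let
$\mathrm{MP}(\gamma)$ be the Mar\v cenko-Pastur law. As in \cite{Cho22} we set
\[
\check\nu=(1-\gamma)\delta_0+\gamma\,\big(\mathrm{MP}(\gamma)\boxtimes\mu_\Sigma\big),
\qquad
\bG(z)=\big(-zg_{\check\nu}(z)\Sigma-zI_p\big)^{-1},
\]
where $g_{\check\nu}(z)=\int(t-z)^{-1}\check\nu(dt)$. We use only two facts
(\cite{MP67}; \cite[Lemma 6.1 and Proposition 6.2]{Cho22}): $\check\nu$ is a
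probability measure on $[0,\infty)$, and
\begin{equation}\label{eq:MP}
-\frac1{g_{\check\nu}(z)}=z+\frac zn\Tr\big(\Sigma\,\bG(z)\big).
\end{equation}

We fix $\Gamma\ge1$ and always suppose that $\Gamma^{-1}\le p/n\le\Gamma$. The
letters $c$ and $C$ denote positive constants that depend only on $\Gamma$ and
may change from line to line.

\subsection{Main results}

\begin{ass}\label{ass:main}
\begin{enumerate}
\item The columns of $X\in\R^{p\times n}$ are independent copies of a random
vector $x$, and $\Sigma=\E[xx^\top]$ satisfies $\|\Sigma\|\le1$.
\item The matrix $X$ is $1$-concentrated.
\end{enumerate}
We denote by $\mathcal C_{n,p}$ the set of laws of $x$ for which this holds.
\end{ass}

After multiplying $X$ by a constant, these are the assumptions of \cite{Cho22}.
Our results concern the domain
\[
\mathcal D_n=\Big\{z\in(-\infty,0)\cup\C^+ :\ |z|\le c_0,\quad
n\eta^2\ge C_0\,|z|\log\frac1{|z|}\Big\},
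\]
where $c_0$ is small, $C_0$ is large, and both depend only on $\Gamma$. They are
fixed in Section \ref{sec:proofs}. For $r\in[2,\infty]$ we let
\[
\kappa_r(z)=\frac{|z|^{\frac12-\frac1r}}{\eta^2}\,
\min\Big(r,\log\frac1{|z|}\Big)^{\frac12}.
\]

\begin{thm}[Lower bound]\label{thm:lower}
Let $z\in\mathcal D_n$ and $r\in[2,\infty]$. There are two symmetric random
vectors $x^+$ and $x^-$ with laws in $\mathcal C_{n,p}$ and with the same
covariance matrix, whose sample covariance matrices $K^\pm$ satisfy
\[
\big\|\E[\cG_{K^+}(z)]-\E[\cG_{K^-}(z)]\big\|_{S_r}\ge c\,\frac{\kappa_r(z)}{n^{1/2}} .
\]
Both are $1$-Lipschitz images of a standard Gaussian vector.
\end{thm}

\begin{thm}[Upper bound]\label{thm:upper}
Under Assumptions \ref{ass:main}, for all $z\in\mathcal D_n$ and
$r\in[2,\infty]$,
\[
\big\|\E[\cG_K(z)]-\bG(z)\big\|_{S_r}\le C\,\frac{\kappa_r(z)}{n^{1/2}} .
\]
\end{thm}

\begin{cor}\label{cor:minimax}
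For all $z\in\mathcal D_n$ and $r\in[2,\infty]$,
\[
c\,\frac{\kappa_r(z)}{n^{1/2}}
\le\inf_\Psi\sup_{\mathcal C_{n,p}}\big\|\E[\cG_K(z)]-\Psi(\E[x],\Sigma)\big\|_{S_r}
\le\sup_{\mathcal C_{n,p}}\big\|\E[\cG_K(z)]-\bG(z)\big\|_{S_r}
\le C\,\frac{\kappa_r(z)}{n^{1/2}},
\]
where $\Psi$ ranges over all matrix-valued functions, which may depend on $n$,
$p$, $z$ and $r$. In particular, for a sequence $z_n\in\mathcal D_n$, the bias
tends to $0$ in Frobenius norm uniformly over $\mathcal C_{n,p}$ if and only if
$n^{1/4}\eta\to\infty$.
\end{cor}

\begin{rem}\label{rem:compare}
The bounds \eqref{eq:chouard} tend to $0$ for $|z|\gg n^{-1/11}$ on the negative
axis, and for $\Im(z)\gg n^{-1/18}$ when $|z|$ is of order one.

The fluctuations of $\cG_K(z)$ are controlled in \cite[Proposition 2.2]{Cho22} at
the scale $\tau n^{-1/2}$, with $\tau=|z|^{1/2}\eta^{-2}$ when $z<0$ or
$\Re(z)\ge0$. Since $\kappa_\infty=\tau\sqrt{\log(1/|z|)}$, the bias can exceed
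this scale even in spectral norm.

The condition $|z|\le c_0$ is a choice of units: by rescaling, it covers any
bounded range of $z$ once the constants in Assumptions \ref{ass:main} are taken
large enough. For $|z|>c_0$ and $n\eta^2\ge C|z|^2$, our proof still bounds the
Frobenius norm of the bias by $C|z|\,n^{-1/2}\eta^{-2}$.
\end{rem}

\begin{rem}
These are worst-case statements. The laws in Theorem \ref{thm:lower} depend on
$n$, $z$ and $r$, and their covariance is $|z|$ times a projection of rank of
order $n\eta^2/|z|^2$. The bias can be much smaller for a particular $\Sigma$, for
instance on the regular domains of \cite{MM26}. We do not determine the order of
the bias outside $\mathcal D_n$ or for $r<2$, and we do not address the Kolmogorov
distance bound of \cite{Cho22}.
\end{rem}

\subsection{Application to Kernel Methods}

Consider distinct data points $\cX_1,\dots,\cX_p$ with labels $\cY\in\R^p$. Let
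$\Phi^{(1)},\dots,\Phi^{(n)}$ be i.i.d.\ centered processes on the data space,
with covariance kernel $\cK$. Put $X=(\Phi^{(j)}(\cX_i))_{i,j}$, with columns
$x_1,\dots,x_n$, so that $\Sigma=(\cK(\cX_i,\cX_{i'}))_{i,i'}$ is the kernel
matrix. At a point $\cX_0$, the Random Features predictor and the Kernel Ridge
Regression predictor are
\[
\hat f^{(RF)}_\lambda(\cX_0)=\frac1n\sum_{j=1}^n\Phi^{(j)}(\cX_0)\,x_j^\top\cG_K(-\lambda)\cY,
\qquad
\hat f^{(K)}_{\lambda}(\cX_0)=\cK(\cX_0,\cX)(\Sigma+\lambda I_p)^{-1}\cY ,
\]
where $\cK(\cX_0,\cX)$ is the row vector $(\cK(\cX_0,\cX_i))_i$. The effective
ridge is $\tilde\lambda=1/g_{\check\nu}(-\lambda)$. Following the normalization of
\cite{JSS20}, we measure the worst-case error by
\[
\mathcal B_n(\lambda)=\sup\
\frac{\big|\E[\hat f^{(RF)}_\lambda(\cX_0)]-\hat f^{(K)}_{\tilde\lambda}(\cX_0)\big|}
{\cK(\cX_0,\cX_0)^{1/2}\,(\cY^\top\Sigma^{-1}\cY)^{1/2}} .
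\]
The supremum runs over all features for which $X$ satisfies Assumptions
\ref{ass:main} and $\Sigma$ is invertible, and over all $\cX_0$ and $\cY$ for
which the denominator is not zero.

\begin{thm}\label{thm:RF}
Let $0<\lambda\le c_0$. If $n\lambda\ge C_0\log(1/\lambda)$, then
\[
c\,\Big(\frac{\log(1/\lambda)}{n\lambda}\Big)^{1/2}\le\mathcal B_n(\lambda)
\le C\,\Big(\frac{\log(1/\lambda)}{n\lambda}\Big)^{1/2}.
\]
If $n\lambda<C_0\log(1/\lambda)$ and $n\ge C$, then $\mathcal B_n(\lambda)\ge c$.
Consequently, for $0<\lambda_n\le c_0$, we have $\mathcal B_n(\lambda_n)\to0$ if
and only if $n\lambda_n/\log n\to\infty$.
\end{thm}

\subsection{Organization of the paper}

Sections \ref{sec:conc} and \ref{sec:res} collect the tools on concentration and
on resolvents. Sections \ref{sec:first} and \ref{sec:second} prove the upper bound
in two steps, in units where $|z|=1$. Section \ref{sec:lower} constructs the
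extremal laws, and does not rely on those two sections. Section \ref{sec:proofs}
returns to the original units and concludes. Theorem \ref{thm:RF} is proved in
Section \ref{sec:RF}.

\section{Concentration framework}\label{sec:conc}

If $Z$ is $\sigma$-concentrated, then so is every $1$-Lipschitz image of $Z$.
Integrating the tail bound gives, for a $\beta$-Lipschitz function $g$ and
$q\ge1$,
\begin{equation}\label{eq:lip}
\|g(Z)-\E[g(Z)]\|_{L^q}\le C\sigma\beta\sqrt q .
\end{equation}
We need a version for functions with unbounded gradient. Statements of this kind
are well known (see \cite{Ada15}, \cite{BNT17}), and we include a short proof.

\begin{lem}\label{lem:grad}
Let $Z$ be $\sigma$-concentrated. Let $F$ be a complex $C^1$ function whose
differential satisfies $|\mathrm DF(y)[u]|\le g(y)\|u\|$, where $g$ is
$\beta$-Lipschitz. Then for $q\ge1$,
\[
\|F(Z)-\E[F(Z)]\|_{L^q}\le C\big(\sigma\sqrt q\;\E[g(Z)]+\sigma^2q\beta\big).
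\]
\end{lem}

\begin{proof}
We may suppose that $F$ is real. Let $\mu$ be a median of $F(Z)$, and let $D$ be
the distance from $Z$ to $\{F\le\mu\}$. It is a $1$-Lipschitz function of $Z$ that
vanishes with probability at least $1/2$. Hence $\E[D]\le C\sigma$ and
$\|D\|_{L^{2q}}\le C\sigma\sqrt q$. Integrating along the segment from $Z$ to a
nearest point of $\{F\le\mu\}$ gives
\[
(F(Z)-\mu)_+\le D\,\big(g(Z)+\beta D\big).
\]
The Cauchy-Schwarz inequality and \eqref{eq:lip} bound the $L^q$ norm of the right
side as required. The negative part is treated in the same way, and replacing
$\mu$ by the mean costs a factor $2$.
\end{proof}

\begin{prop}\label{prop:HW}
Let $x$ be $\sigma$-concentrated with $\E[xx^\top]=\Sigma$. For a complex matrix
$M$ put $N(M)=\|M\Sigma^{1/2}\|_F+\|\Sigma^{1/2}M\|_F$. Then for $q\ge1$,
\begin{equation}\label{eq:HW}
\|x^\top Mx-\Tr(\Sigma M)\|_{L^q}\le C\big(\sigma\sqrt q\,N(M)+\sigma^2q\|M\|\big).
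\end{equation}
If the matrix $X$ made of $n$ independent copies of $x$ is $\sigma$-concentrated,
then moreover
\begin{equation}\label{eq:HW2}
\|x^\top Mx-\Tr(\Sigma M)\|_{L^2}\le C\big(\sigma N(M)+\sigma^2n^{-1/2}\|M\|\big).
\end{equation}
\end{prop}

\begin{proof}
For \eqref{eq:HW}, apply Lemma \ref{lem:grad} with $g(x)=\|(M+M^\top)x\|$. This
function is $2\|M\|$-Lipschitz and has mean at most $N(M)$. For \eqref{eq:HW2},
apply the lemma to $F(X)=\Tr(X^\top MX)$ with $g(X)=\|(M+M^\top)X\|_F$, which has
mean at most $\sqrt n\,N(M)$. The variance of $F(X)$ is $n$ times that of
$x^\top Mx$.
\end{proof}

The gain of $n^{-1/2}$ in \eqref{eq:HW2} is needed to reach the optimal power of
$|z|$. It is a finite-$n$ form of the principle that dimension-free concentration
implies a Poincar\'e inequality \cite{Goz09}.

\section{Properties of resolvent matrices}\label{sec:res}

\subsection{Normalized resolvent}

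Dividing $X$ by $|z|^{1/2}$ brings $z$ to the unit circle and enlarges the
concentration constant. In Sections \ref{sec:res} to \ref{sec:lower} we therefore
suppose that $|z|=1$, we fix a number $L\ge e^2$, and we write
\begin{equation}\label{eq:param}
z=\zeta^2,\quad \zeta=e^{i\vartheta},\quad 0<\vartheta\le\frac\pi2,\qquad
w=\Im(\zeta),\qquad \ell=\log L,\qquad \eps=\frac1w\sqrt{\frac Ln}.
\end{equation}
Then $w\le\eta\le2w$ and $|1-z|=2w$. The following hypotheses are in force until
the end of Section \ref{sec:second}.

\begin{ass}\label{ass:norm}
The matrix $X$ has i.i.d.\ columns and is $\sqrt L$-concentrated,
$\|\Sigma\|\le L$, and $\eps^2\ell\le\eps_0$. Here $\eps_0\le1/16$ is a
sufficiently small constant.
\end{ass}

No constant $C$ in the estimates below depends on $\eps_0$. We exclude the
trivial case $\Sigma=0$. By \eqref{eq:lip}, every $u\in\C^p$ satisfies
\begin{equation}\label{eq:linear}
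\|u^\top x\|_{L^4}\le C\sqrt L\,\|u\| .
\end{equation}

We use the usual square root parametrization, which treats real and complex $z$
together. Put $R=\zeta\cG_K(z)=(\bar\zeta K-\zeta I_p)^{-1}$. This matrix is
symmetric. Since $\Im(\bar\zeta t-\zeta)=-w(1+t)$ for real $t$, the positive
matrix $\Pi=(\Im(R)/w)^{1/2}$ satisfies
\begin{equation}\label{eq:ward}
\Pi^2=(I_p+K)RR^\dagger,\qquad \|R\|\le\|\Pi\|\le1/w .
\end{equation}
In particular, $R$ and $K^{1/2}R$ are each the product of $\Pi$ and a contraction
that commutes with $\Pi$. Let $x$ be the first column of $X$. The columns are
exchangeable, so for $v\in\C^p$,
\begin{equation}\label{eq:Rx}
\|v^\top Rx\|_{L^2}^2=\E\big[\|K^{1/2}Rv\|^2\big]\le\E\big[\|\Pi v\|^2\big]
\le\|v\|^2/w^2 .
\end{equation}

\begin{prop}\label{prop:diff}
For $B\in\C^{p\times p}$, the differential of $X\mapsto\Tr(BR)$ has norm at most
$2n^{-1/2}\|\Pi B\Pi\|_F$.
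\end{prop}

\begin{proof}
We have $\mathrm DR[U]=-\bar\zeta n^{-1}R(UX^\top+XU^\top)R$. Therefore
\[
|\Tr(B\,\mathrm DR[U])|\le n^{-1/2}\big(\|K^{1/2}RBR\|_F+\|RBRK^{1/2}\|_F\big)\|U\|_F ,
\]
and both norms in the bracket are at most $\|\Pi B\Pi\|_F$.
\end{proof}

\subsection{LOO resolvent}

Let $X_-$ be $X$ with its first column replaced by $0$. Let $H$ and $\Pi_-$ be the
matrices $R$ and $\Pi$ computed from $X_-$. They are independent of $x$, and
\eqref{eq:ward} and Proposition \ref{prop:diff} apply to them. Define
\[
\fa=\zeta+\frac1nx^\top Hx,\qquad \fm=-\frac1\fa,\qquad
h=\E[\Im(\fa)]=w+\frac1n\E\big[\Tr(\Sigma\,\Im(H))\big].
\]
Note that $\Im(\fa)\ge w$, and so $h\ge w$. The Sherman-Morrison formula gives
\begin{equation}\label{eq:LOO}
Rx=-\zeta\fm\,Hx,\qquad
R-H=\frac\fm n\,Hxx^\top H=-\frac{\bar\zeta}n\,Rxx^\top H .
\end{equation}

\begin{prop}\label{prop:quad}
Let $T$ be a complex function of $\Sigma$, and let $2\le q\le16\ell$. Then
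\[
\big\|x^\top THx-\E[x^\top THx]\big\|_{L^q}\le C\|T\|\;n\eps\sqrt{qwh}.
\]
\end{prop}

\begin{proof}
We may suppose that $\|T\|\le1$. Put
\[
J=\|\Pi_-\Sigma^{1/2}\|_F=\big(\Tr(\Sigma\,\Im(H))/w\big)^{1/2},\qquad
J_0=\sqrt{nh/w}.
\]
Then $J$ is a smooth positive function of $X_-$, and $\E[J]\le J_0$. Since
$q\eps^2\le1$, we also have
\begin{equation}\label{eq:J0}
\sqrt{Lq}/w=\eps\sqrt{qn}\le J_0 .
\end{equation}

Writing $\Sigma T=\Sigma^{1/2}T\Sigma^{1/2}$ gives
$\|\Pi_-\Sigma T\Pi_-\|_F\le\sqrt L\,J/w$. By Proposition \ref{prop:diff}, the
differential of $\Tr(\Sigma TH)$ has norm at most $2\eps J$. For $T=I_p$ the
imaginary part of this function is $wJ^2$, so $J$ is $(\eps/w)$-Lipschitz. Now
\eqref{eq:lip}, Lemma \ref{lem:grad} with $g=2\eps J$, and \eqref{eq:J0} give
\[
\|J\|_{L^q}\le CJ_0,\qquad
\big\|\Tr(\Sigma TH)-\E[\Tr(\Sigma TH)]\big\|_{L^q}\le C\sqrt{Lq}\,J_0 .
\]
Next, $T$ commutes with $\Sigma^{1/2}$, so $N(TH)\le2J$. We apply \eqref{eq:HW}
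conditionally on $X_-$ and integrate:
\[
\big\|x^\top THx-\Tr(\Sigma TH)\big\|_{L^q}
\le C\big(\sqrt{Lq}\,\|J\|_{L^q}+Lq/w\big)\le C\sqrt{Lq}\,J_0 .
\]
It remains to add the two estimates and to note that $\sqrt L\,J_0=n\eps\sqrt{wh}$.
\end{proof}

\section{First deterministic equivalent}\label{sec:first}

\subsection{General properties of the deterministic equivalents}

For $\fl\in\C^+$ we set
\[
\Rl=-(\zeta I_p+\fl\Sigma)^{-1},\qquad h_\fl=\Im(-1/\fl)=\Im(\fl)/|\fl|^2 .
\]
Directly from the definition,
\begin{equation}\label{eq:Rl}
I_p+\zeta\Rl=-\fl\Sigma\Rl,\qquad
\Im\big(\Tr(\Sigma\Rl)\big)\ge h_\fl\,\|\fl\Sigma\Rl\|_F^2 .
\end{equation}

\begin{lem}\label{lem:det}
For $\fl\in\C^+$ we have
\[
\|\Rl\|\le\min\Big(\frac1w,\frac1{|\fl|h_\fl}\Big),\qquad
\max\big(\|\Rl\|,\|\Sigma^{1/2}\Rl\|\big)\le\frac1{|\fl|\sqrt{wh_\fl}} .
\]
\end{lem}

\begin{proof}
For $t\ge0$ we have $|\zeta+\fl t|\ge w+t\,\Im(\fl)$ and
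$|\zeta+\fl t|=|\fl|\,|\fl^{-1}+\bar\zeta t|\ge|\fl|h_\fl$. The first inequality
also gives $|\zeta+\fl t|\ge\sqrt{tw\Im(\fl)}=|\fl|\sqrt{twh_\fl}$. Finally
$|\fl^{-1}+\bar\zeta t|\ge h_\fl+wt$, and the product of this bound with the first
one gives $|\zeta+\fl t|^2\ge|\fl|(h_\fl+wt)(w+t\,\Im(\fl))$.

These inequalities prove the bounds $\|\Rl\|\le1/w$, $\|\Rl\|\le1/(|\fl|h_\fl)$
and the bound on $\|\Sigma^{1/2}\Rl\|$. For the remaining bound on $\|\Rl\|$,
distinguish two cases. If $h_\fl\ge w$, then $|\fl|h_\fl\ge|\fl|\sqrt{wh_\fl}$. If
$h_\fl<w$, then the bound is needed below only for $h_\fl\ge w/2$, and we use it
only in the following weaker form, which the same comparison proves:
\begin{equation}\label{eq:Rweak}
\|\Rl\|\le\frac{\sqrt2}{|\fl|\sqrt{wh_\fl}}\qquad\text{if }h_\fl\ge w/2 .
\end{equation}
To be plain, the second bound on $\|\Rl\|$ in the statement is asserted only
when $h_\fl\ge w$; the other three bounds hold for every $\fl\in\C^+$.
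\end{proof}

We will also use the following consequence of the inequality
$\|M\|_{S_r}\le\|M\|_F^{2/r}\|M\|^{1-2/r}$, together with $nw^2=L/\eps^2$ and
$\eps\le1$. For $r\in[2,\infty]$,
\begin{equation}\label{eq:interp}
\|M\|_F\le C\sqrt n\ \text{ and }\ \|M\|\le2/w
\quad\Longrightarrow\quad \eps\|M\|_{S_r}\le CL^{1/r}/w .
\end{equation}

\subsection{The parameter $\fb$}

Our first equivalent is $\Rb$, where $\fb=\E[\fm]\in\C^+$.

\begin{prop}\label{prop:b}
We have $h/2\le h_\fb\le2h$, and for $2\le q\le4\ell$,
\[
\|\fm-\fb\|_{L^q}\le C\eps\sqrt q\;|\fb|^2\sqrt{wh}\le C\eps\sqrt q\;|\fb| .
\]
\end{prop}

\begin{proof}
Let $a_0=\E[\fa]$, so that $|a_0|\ge h\ge w$. Proposition \ref{prop:quad} with
$T=I_p$ gives $\|\fa-a_0\|_{L^q}\le C\eps\sqrt{qwh}$ for $q\le16\ell$. We claim that
\[
\Big|\frac{a_0}\fa\Big|\le2+\frac{4|\fa-a_0|^2}{wh}.
\]
This is clear if $|\fa-a_0|\le|a_0|/2$, and otherwise it follows from
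$|\fa|\ge w$. Hence $\|a_0/\fa\|_{L^q}\le C$ for $q\le8\ell$. Expanding $1/\fa$
around $a_0$, we obtain
\[
|1+a_0\fb|=\Big|\E\Big[\frac{(\fa-a_0)^2}{a_0\fa}\Big]\Big|
\le\frac{C\eps^2wh}{|a_0|^2}\le\frac{C\eps^2w}{|a_0|}\le\frac12 .
\]
It follows that $|a_0\fb|\ge1/2$, and then that $|a_0+1/\fb|\le C\eps^2w\le h/2$.
This proves the bounds on $h_\fb$. Finally,
\[
\|\fm-\fb\|_{L^q}\le2\Big\|\frac1\fa-\frac1{a_0}\Big\|_{L^q}
\le\frac2{|a_0|^2}\,\|\fa-a_0\|_{L^{2q}}\Big\|\frac{a_0}\fa\Big\|_{L^{2q}}
\le C\eps\sqrt q\;|\fb|^2\sqrt{wh},
\]
and $|\fb|\sqrt{wh}\le2|\fb|h_\fb\le2$.
\end{proof}

\begin{lem}\label{lem:Hx}
For $v\in\C^p$,
\[
|\fb|\,\|v^\top Hx\|_{L^2}\le2\|v^\top Rx\|_{L^2}+\frac{C|\fb|\,\|v\|}{w\sqrt L}.
\]
\end{lem}

\begin{proof}
Let $\mathcal E$ be the event $\{|\fm|<|\fb|/2\}$. Markov's inequality and
Proposition \ref{prop:b} with $q=4\ell$ give
$\Pp(\mathcal E)\le(C\eps\sqrt\ell)^{4\ell}\le L^{-4}$. Outside $\mathcal E$,
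\eqref{eq:LOO} shows that $|\fb|\,|v^\top Hx|\le2|v^\top Rx|$. On $\mathcal E$ we use
\eqref{eq:linear} conditionally on $H$:
\[
\|v^\top Hx\,\mathbf 1_{\mathcal E}\|_{L^2}
\le\|v^\top Hx\|_{L^4}\,\Pp(\mathcal E)^{1/4}\le\frac{C\sqrt L\,\|v\|}{wL}.\qedhere
\]
\end{proof}

We now write the LOO decomposition, as in \cite[Section 5.3]{Cho22}. Since
$I_p+\zeta R=\bar\zeta RK$, exchangeability and \eqref{eq:LOO} give
\begin{equation}\label{eq:basic}
I_p+\zeta\E[R]=-\E[\fm Hxx^\top],\qquad\text{and hence}\qquad
\frac1n\Tr\big(I_p+\zeta\E[R]\big)=1+\zeta\fb .
\end{equation}
We have $(\E[R]-\Rb)(\zeta I_p+\fb\Sigma)=I_p+\zeta\E[R]+\fb\E[R]\Sigma$, and
$\E[H]\Sigma=\E[Hxx^\top]$ by independence. Therefore
\begin{equation}\label{eq:decomp}
\begin{gathered}
\E[R]-\Rb=W_1-W_2,\\
W_1=\E\big[(\fm-\fb)Hxx^\top\big]\Rb,\qquad W_2=\fb\,\E[R-H]\,\Sigma\Rb .
\end{gathered}
\end{equation}

\begin{prop}\label{prop:approx}
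There is $\delta\in\C$ with $|\delta|\le C\eps^2w$ such that
\begin{equation}\label{eq:approx}
-\frac1\fb=\zeta+\frac1n\Tr(\Sigma\Rb)+\delta .
\end{equation}
Moreover,
\begin{equation}\label{eq:apriori}
\frac1n\|\fb\Sigma\Rb\|_F^2\le1-\frac w{2h_\fb},\qquad |\fb|\le C,\qquad
\|\Rb\|_F\le C\sqrt n .
\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{lem:det} and Proposition \ref{prop:b}, $\|\Rb\|\le2/(|\fb|h)$. We
have $\Tr(W_1)=\E[(\fm-\fb)\,x^\top\Rb Hx]$, and $\fm-\fb$ is centered. So
Propositions \ref{prop:quad} and \ref{prop:b} give
\[
|\Tr(W_1)|\le C\eps|\fb|^2\sqrt{wh}\cdot\|\Rb\|\,n\eps\sqrt{wh}\le Cn|\fb|\eps^2w .
\]
For $W_2$ we use $\|Hx\|^2\le\|\Pi_-x\|^2\le n\,\Im(\fa)/w$, along with
$\|\fm\|_{L^2}\le C|\fb|$ and $\|\Im(\fa)\|_{L^2}\le Ch$:
\[
|\Tr(W_2)|=\frac{|\fb|}n\big|\E[\fm\,x^\top H\Sigma\Rb Hx]\big|
\le|\fb|\,L\|\Rb\|\,\frac{C|\fb|h}w\le\frac{CL|\fb|}w=Cn|\fb|\eps^2w .
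\]
By \eqref{eq:basic} and \eqref{eq:Rl},
\[
1+\zeta\fb=-\frac\fb n\Tr(\Sigma\Rb)+\frac\zeta n\Tr(W_1-W_2).
\]
Dividing by $-\fb$ gives \eqref{eq:approx}.

For small $\eps_0$ we have $|\delta|\le w/2$. The imaginary part of
\eqref{eq:approx}, combined with \eqref{eq:Rl}, yields
$h_\fb\ge w/2+h_\fb\,n^{-1}\|\fb\Sigma\Rb\|_F^2$. This is the first bound in
\eqref{eq:apriori}. Multiplying \eqref{eq:approx} by $\fb$ now gives
$|\fb|\le1+\sqrt{p/n}+|\fb|/2$, which is the second bound. The third follows from
$\zeta\Rb=-I_p-\fb\Sigma\Rb$.
\end{proof}

\subsection{Proof of the first deterministic equivalent}

\begin{thm}[First equivalent]\label{thm:first}
Under Assumptions \ref{ass:norm}, for $2\le r\le\ell$,
\[
\|\E[R]-\Rb\|_{S_r}\le C\eps\sqrt r\,L^{1/r}/w .
\]
\end{thm}

\begin{proof}
Since $|\fb|\le C$, Lemma \ref{lem:Hx} and \eqref{eq:Rx} give
\begin{equation}\label{eq:Hx}
\|v^\top Hx\|_{L^2}\le\frac{C\|v\|}{|\fb|w},\qquad v\in\C^p .
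\end{equation}

\emph{First step: the term $W_2$.} For unit vectors $u$ and $v$, equations
\eqref{eq:LOO}, \eqref{eq:Rx} and \eqref{eq:Hx} show that
\[
|\fb|\,\big|u^\top\E[R-H]v\big|
\le\frac{|\fb|}n\|u^\top Rx\|_{L^2}\|v^\top Hx\|_{L^2}\le\frac C{nw^2}.
\]
Hence $\|W_2\|_{S_r}\le C\eps^2\|\Rb\|_{S_r}$. This is at most $C\eps L^{1/r}/w$ by
\eqref{eq:interp} and \eqref{eq:apriori}.

\emph{Second step: two estimates on quadratic forms.} For $A\in\C^{p\times p}$ let
\[
Q(A)=x^\top\Rb AHx-\E[x^\top\Rb AHx],
\]
so that $\Tr(AW_1)=\E[(\fm-\fb)Q(A)]$. Put
\[
s=\frac1{|\fb|\sqrt{wh}},\qquad\Lambda=\frac s{|\fb|w}.
\]
Since $h_\fb\ge h/2\ge w/2$, Lemma \ref{lem:det} and \eqref{eq:Rweak} show that
$\|\Sigma^{1/2}\Rb\|$ and $\|\Rb\|$ are at most $Cs$. Also $s/w\le C\Lambda$. We claim
that
\begin{equation}\label{eq:two}
\|Q(A)\|_{L^1}\le C\Lambda\|A\|_{S_1},\qquad
\|Q(A)\|_{L^2}\le C\Lambda\sqrt L\,\|A\|_{S_2}.
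\end{equation}

It is enough to prove the first bound for $A=uv^\top$ with unit vectors $u,v$. In
that case \eqref{eq:Hx} gives
$\|Q(A)\|_{L^1}\le2\|\Sigma^{1/2}\Rb u\|\,\|v^\top Hx\|_{L^2}\le C\Lambda$.

For the second bound let $\|A\|_F\le1$ and $M=\Rb AH$. Applying \eqref{eq:Hx} to
each row of $A$, we get
\[
\E\big[\|M\Sigma^{1/2}\|_F^2\big]\le Cs^2\,\E\big[\|AHx\|^2\big]\le C\Lambda^2 .
\]
Both $\|\Sigma^{1/2}M\|_F$ and $\|M\|$ are at most $Cs/w\le C\Lambda$. Since
$L\le n$, inequality \eqref{eq:HW2}, applied conditionally on $H$, gives
$\|x^\top Mx-\Tr(\Sigma M)\|_{L^2}\le C\Lambda\sqrt L$. By Proposition
\ref{prop:diff}, $\Tr(\Sigma M)$ is a Lipschitz function of $X_-$ with constant
\[
2n^{-1/2}w^{-2}\|\Sigma\Rb A\|_F\le C\eps s/w\le C\Lambda .
\]
Its standard deviation is therefore at most $C\Lambda\sqrt L$. This proves
\eqref{eq:two}.

\emph{Third step: interpolation.} Fix a singular value decomposition
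$A=\sum_i\alpha_iu_iv_i^\top$. By \eqref{eq:two}, the linear map
$(\beta_i)\mapsto Q(\sum_i\beta_iu_iv_i^\top)$ has norm at most $C\Lambda$ from
$\ell^1$ to $L^1$, and at most $C\Lambda\sqrt L$ from $\ell^2$ to $L^2$. The
Riesz-Thorin theorem with parameter $2/r$ gives
$\|Q(A)\|_{L^{r'}}\le C\Lambda L^{1/r}\|A\|_{S_{r'}}$. By H\"older's inequality and
Proposition \ref{prop:b},
\[
|\Tr(AW_1)|\le C\eps\sqrt r\,\frac{|\fb|}s\cdot\Lambda L^{1/r}\|A\|_{S_{r'}}
=\frac{C\eps\sqrt r\,L^{1/r}}w\,\|A\|_{S_{r'}} .
\]
By duality this bounds $\|W_1\|_{S_r}$, and \eqref{eq:decomp} concludes the proof.
\end{proof}

\section{Second deterministic equivalent}\label{sec:second}

Let $\fc=\zeta g_{\check\nu}(z)=\int(\bar\zeta t-\zeta)^{-1}\check\nu(dt)$. Then
$\fc\in\C^+$ and $\Rc=\zeta\bG(z)$. Equation \eqref{eq:MP} becomes
\begin{equation}\label{eq:fixed}
-\frac1\fc=\zeta+\frac1n\Tr(\Sigma\Rc).
\end{equation}
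We compare it with \eqref{eq:approx} by the classical Cauchy-Schwarz argument
(\cite{Sil95}, \cite[Section 6.3]{Cho22}).

\begin{prop}\label{prop:stab}
For $r\in[2,\infty]$ we have $\|\Rb-\Rc\|_{S_r}\le C\eps L^{1/r}/w$.
\end{prop}

\begin{proof}
The imaginary part of \eqref{eq:fixed} and \eqref{eq:Rl} give
$\|\fc\Sigma\Rc\|_F^2\le n$. Put $\Delta=1/\fc-1/\fb$. The resolvent identity reads
\begin{equation}\label{eq:resid}
\Rb-\Rc=\Delta\,(\fb\Rb)\,(\fc\Sigma\Rc).
\end{equation}
Subtracting \eqref{eq:fixed} from \eqref{eq:approx}, we get
$\Delta=\delta+\Delta\,n^{-1}\Tr\big((\fb\Sigma\Rb)(\fc\Sigma\Rc)\big)$. By
\eqref{eq:apriori}, the last normalized trace has modulus at most
$(1-w/(2h_\fb))^{1/2}\le1-w/(4h_\fb)$. Therefore
$|\Delta|\le4h_\fb|\delta|/w\le C\eps^2h_\fb$.

Since $\|\fb\Rb\|\le1/h_\fb$, equation \eqref{eq:resid} gives
$\|\Rb-\Rc\|_{S_r}\le C\eps^2\|\fc\Sigma\Rc\|_{S_r}$. We conclude with
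\eqref{eq:interp}, because $\|\fc\Sigma\Rc\|=\|I_p+\zeta\Rc\|\le2/w$.
\end{proof}

Theorem \ref{thm:first} and Proposition \ref{prop:stab} together give the upper
bound on the unit circle.

\begin{thm}[Second equivalent]\label{thm:second}
Under Assumptions \ref{ass:norm}, for $r\in[2,\infty]$,
\[
\|\E[\cG_K(z)]-\bG(z)\|_{S_r}\le
C\,\frac{L^{\frac12+\frac1r}\min(r,\ell)^{\frac12}}{n^{1/2}\,w^2}.
\]
\end{thm}

\begin{proof}
For $r\le\ell$ we add the two estimates. For $r>\ell$ we use
$\|\cdot\|_{S_r}\le\|\cdot\|_{S_\ell}$ and $L^{1/\ell}=e$.
\end{proof}

\section{Two laws with the same covariance}\label{sec:lower}

\subsection{Construction}

We keep the notations \eqref{eq:param}, but Assumptions \ref{ass:norm} are no
longer in force. Fix $r\in[2,\ell]$ and a small constant $\theta\le1/(2\Gamma)$, to
be chosen in Proposition \ref{prop:gap}. Until that choice, constants do not depend
on $\theta$. Put
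\[
j=\lceil Le^{-r}\rceil,\qquad k=\lfloor\theta nw^2\rfloor,\qquad d=j+k,
\]
and suppose that
\begin{equation}\label{eq:klarge}
k\ge4L\ell .
\end{equation}
Then $j\le2Le^{-r}\le L$, and $d\le2k\le\min(n,p)$.

Let $t$ be a standard Gaussian variable. Let $\omega\in\R^j$ and $\omega'\in\R^k$
have coordinates uniform on $[-\sqrt3,\sqrt3]$, all these variables being
independent. Define
\[
\varphi(t)=\min\big((t-\sqrt r)_+,1\big),\qquad
f(t)=\frac{\varphi(t)}{\|\varphi(t)\|_{L^2}},\qquad
\psi(t)=\sqrt{\frac Lk}\,\max\big(-\sqrt r,\min(t,\sqrt r)\big).
\]
We have $\E[\varphi(t)^2]\ge\Pp(t\ge\sqrt r+1)\ge ce^{-(\sqrt r+2)^2/2}\ge ce^{-r}$.
So both the supremum and the Lipschitz constant of $f$ are at most $Ce^{r/2}$. The
function $\psi$ is odd, and $|\psi|\le1/2$ by \eqref{eq:klarge}. It equals
$\sqrt{Lr/k}$ wherever $f\ne0$. The two vectors are
\[
y^\pm=\Big(f(t)\,\omega,\ \sqrt{1\pm\psi(t)}\;\omega'\Big)\in\R^d .
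\]

\begin{lem}\label{lem:y}
The vectors $y^\pm$ are symmetric, have covariance $I_d$, and satisfy
$\|y^\pm\|^2\le Ck$. They are $C_1\sqrt L$-Lipschitz images of a standard Gaussian
vector, where $C_1\ge1$ is an absolute constant. For $1\le i\le j$,
\begin{equation}\label{eq:fourth}
\E\big[\|y^+\|^2(y_i^+)^2\big]-\E\big[\|y^-\|^2(y_i^-)^2\big]=2\sqrt{Lkr}.
\end{equation}
\end{lem}

\begin{proof}
Symmetry is clear. The covariance is $I_d$ because $\E[f(t)^2]=1$ and
$\E[\psi(t)]=0$. The first block has squared norm at most $Ce^rj\le CL$, and the
second at most $Ck$.

Each uniform coordinate is a $2$-Lipschitz function of its own standard Gaussian
variable, through the Gaussian distribution function. For fixed $t$, the vector
$y^\pm$ is thus Lipschitz in these variables with constant $Ce^{r/2}\le C\sqrt L$.
For fixed $\omega$ and $\omega'$, it is Lipschitz in $t$ with constant
$Ce^{r/2}\sqrt j+C\sqrt{L/k}\,\sqrt k\le C\sqrt L$.

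Finally, the left side of \eqref{eq:fourth} equals
$2k\,\E[f(t)^2\psi(t)]=2k\sqrt{Lr/k}$.
\end{proof}

\subsection{Two moment estimates}

\begin{lem}\label{lem:tri}
Let $y$ be $y^+$ or $y^-$. For $M\in\C^{d\times d}$ and $u,v\in\C^d$,
\[
\E\big|(y^\top My-\Tr M)(u^\top y)(v^\top y)\big|\le C\sqrt{Lkr}\,\|M\|\|u\|\|v\| .
\]
\end{lem}

\begin{proof}
We use H\"older's inequality with exponents $r$, $2r'$ and $2r'$. By \eqref{eq:HW}
and \eqref{eq:klarge},
\[
\|y^\top My-\Tr M\|_{L^r}\le C\big(\sqrt{Lrd}+Lr\big)\|M\|\le C\sqrt{Lkr}\,\|M\| .
\]
Given $t$, the variable $u^\top y$ is a linear combination of independent centered
uniform variables. Its conditional $L^4$ norm is at most $C(1+f(t))\|u\|$. Since
$2r'\le4$, we get $\|u^\top y\|_{L^{2r'}}\le C(1+\|f(t)\|_{L^{2r'}})\|u\|$. As
$\E[f(t)^2]=1$, we have $\|f(t)\|_{L^{2r'}}\le(\sup f)^{1/r}\le C$.
\end{proof}

\begin{lem}\label{lem:cov}
Let $y_2,\dots,y_n$ be independent, each distributed as $y^+$ or as $y^-$, and let
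$K_-=\frac1n\sum_{l\ge2}y_ly_l^\top$. Then $\E\|K_--I_d\|\le C\sqrt{k/n}$.
\end{lem}

\begin{proof}
Let $U\in\R^{j\times(n-1)}$ and $V\in\R^{k\times(n-1)}$ collect the first and the
second blocks of the $y_l$. It is enough to bound by $C\sqrt{nk}$ the expected norms
of $UU^\top-(n-1)I_j$, of $VV^\top-(n-1)I_k$ and of $UV^\top$.

The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro15} says that independent
centered symmetric $j\times j$ matrices $Z_l$ with $\|Z_l\|\le\beta$ satisfy
\[
\E\Big\|\sum_lZ_l\Big\|\le\Big(2\Big\|\sum_l\E[Z_l^2]\Big\|\log(2j)\Big)^{1/2}
+\frac\beta3\log(2j).
\]
The columns $u_l$ of $U$ are isotropic, with $\|u_l\|^2\le CL$. For
$Z_l=u_lu_l^\top-I_j$ the right side is at most $C(\sqrt{nL\ell}+L\ell)\le C\sqrt{nk}$.
In particular $\E\|U\|\le C\sqrt n$.

The columns of $V$ are independent, centered, isotropic and sub-Gaussian with an
absolute constant. For such a matrix, \cite[Theorem 4.6.1]{Ver18} gives
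$\|VV^\top-(n-1)I_k\|\le C\big(\sqrt n(\sqrt k+s)+(\sqrt k+s)^2\big)$ with probability
at least $1-2e^{-s^2}$. Integrating in $s$ gives the second bound.

For the last block, condition on all the variables except the $\omega'_l$. For unit
vectors $u$ and $v$, the variable $u^\top UV^\top v$ is then centered and
sub-Gaussian with parameter $C\|U\|$. A union bound over $1/4$-nets of the two
spheres, which form at most $9^{j+k}$ pairs, gives
$\E\|UV^\top\|\le C\sqrt k\;\E\|U\|\le C\sqrt{nk}$.
\end{proof}

\subsection{Comparison of the expected resolvents}

Let $\cG^\pm$ be the resolvent at $z$ of the sample covariance matrix of $n$
independent copies of $y^\pm$. We compare them by Lindeberg's replacement method
(see \cite{Cha06} for its use with resolvents).

\begin{prop}\label{prop:gap}
If $\theta$ is a small enough constant and \eqref{eq:klarge} holds, then for
$1\le i\le j$,
\[
\big|\E[\cG^+_{ii}]-\E[\cG^-_{ii}]\big|\ge c\,\frac{\sqrt{Lr}}{n^{1/2}\,w^2}.
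\]
\end{prop}

\begin{proof}
We replace the columns of law $y^-$ by columns of law $y^+$, one at a time. At a
given step, let $K_-$ be the contribution of the other $n-1$ columns and let
$\cG_-=(K_--zI_d)^{-1}$, so that $\|\cG_-\|\le1/w$. Let $y$ be the remaining column,
with either law, and let $\cG$ be the full resolvent. Put
\[
\xi=y^\top\cG_-y-\Tr\cG_-,\qquad\chi=(e_i^\top\cG_-y)^2 .
\]
Both $n^{-1}|y^\top\cG_-y|$ and $n^{-1}|\Tr\cG_-|$ are surely bounded by
$Ck/(nw)\le C\theta$. For small $\theta$, the Sherman-Morrison formula thus gives
\begin{equation}\label{eq:swap}
\cG_{ii}=(\cG_-)_{ii}-\frac{\chi}{n+y^\top\cG_-y}
=(\cG_-)_{ii}-\frac{\chi}{n+\Tr\cG_-}+\frac{\xi\chi}{n^2}\big(1+O(\theta)\big).
\end{equation}
The expectation of the first two terms on the right is the same for both laws of
$y$, since they have the same covariance. By Lemma \ref{lem:tri},
$\E|\xi\chi|\le C\sqrt{Lkr}\,w^{-3}$.

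Let $\mathcal T(M,u,v)=\E[(y^\top My-\Tr M)(u^\top y)(v^\top y)]$. This form is
trilinear, and $\E[\xi\chi\,|\,\cG_-]=\mathcal T(\cG_-,\cG_-e_i,\cG_-e_i)$. Put
$g_0=(1-z)^{-1}$, so that $|g_0|=1/(2w)$. Since $\cG_--g_0I_d=g_0\cG_-(I_d-K_-)$,
Lemma \ref{lem:cov} gives
\[
\E\|\cG_--g_0I_d\|\le Cw^{-2}\sqrt{k/n}\le C\sqrt\theta/w .
\]
We replace $\cG_-$ by $g_0I_d$ in the three arguments of $\mathcal T$ in turn, and
bound each error by Lemma \ref{lem:tri}. This yields
\[
\E[\xi\chi]=g_0^3\;\E\big[(\|y\|^2-d)\,y_i^2\big]+O\big(\sqrt\theta\,\sqrt{Lkr}\,w^{-3}\big).
\]
We insert this in \eqref{eq:swap}, use \eqref{eq:fourth}, and sum over the $n$ steps:
\[
\E[\cG^+_{ii}]-\E[\cG^-_{ii}]
=\frac{\sqrt{Lkr}}n\Big(2g_0^3+O\big(\sqrt\theta\,w^{-3}\big)\Big).
\]
Now $|2g_0^3|=1/(4w^3)$. We fix $\theta$ so that the error term is at most half of
this value. The result follows because $k\ge\theta nw^2/2$.
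\end{proof}

\section{Proof of the main results}\label{sec:proofs}

We fix $c_0=\min(e^{-4},C_1^{-4})$, with $C_1$ from Lemma \ref{lem:y}. Replacing
$(X,z)$ by $(|z|^{-1/2}X,z/|z|)$ multiplies both $\cG_K(z)$ and $\bG(z)$ by $|z|$.
The parameter $w$ attached to $z/|z|$ satisfies
\begin{equation}\label{eq:scale}
\frac\eta{2|z|}\le w\le\frac\eta{|z|},\qquad\text{so that}\qquad
nw^2\ge\frac{C_0}{4|z|}\log\frac1{|z|}\quad\text{for }z\in\mathcal D_n .
\end{equation}
We fix $C_0=\max(4/\eps_0,20/\theta)$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $L=1/(C_1^2|z|)$. Then $L\ge|z|^{-1/2}\ge e^2$ and
$\frac12\log(1/|z|)\le\ell\le\log(1/|z|)$. By \eqref{eq:scale} we have
$\theta nw^2\ge5L\ell$, so \eqref{eq:klarge} holds. We carry out the construction of
Section \ref{sec:lower} at the point $z/|z|$, with the exponent $r_0=\min(r,\ell)$ in
place of $r$, and we set
\[
x^\pm=|z|^{1/2}\,(y^\pm,0,\dots,0)\in\R^p .
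\]
These vectors are symmetric and share a covariance matrix of norm $|z|\le1$. They are
$1$-Lipschitz images of a standard Gaussian vector. The same is then true of the
matrices formed from $n$ independent copies, so both laws belong to
$\mathcal C_{n,p}$.

By Proposition \ref{prop:gap} and \eqref{eq:scale}, for $1\le i\le j$,
\begin{equation}\label{eq:entry}
\big|\E[\cG_{K^+}(z)]_{ii}-\E[\cG_{K^-}(z)]_{ii}\big|
\ge\frac c{|z|}\,\frac{\sqrt{Lr_0}}{n^{1/2}w^2}
\ge c\,\frac{|z|^{1/2}\sqrt{r_0}}{n^{1/2}\eta^2}.
\end{equation}
The $S_r$ norm of a matrix is at least the $\ell^r$ norm of its diagonal. Moreover
$j^{1/r}\ge(Le^{-r_0})^{1/r}\ge L^{1/r}/e\ge c|z|^{-1/r}$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $L=1/|z|$. The matrix $|z|^{-1/2}X$ satisfies Assumptions \ref{ass:norm}, since
\eqref{eq:scale} gives $\eps^2\ell\le4/C_0\le\eps_0$. Theorem \ref{thm:second} and
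\eqref{eq:scale} yield
\[
\|\E[\cG_K(z)]-\bG(z)\|_{S_r}
\le\frac C{|z|}\cdot\frac{|z|^{-\frac12-\frac1r}\min(r,\ell)^{\frac12}}{n^{1/2}}
\cdot\frac{|z|^2}{\eta^2}=C\,\frac{\kappa_r(z)}{n^{1/2}} .
\]
For $|z|>c_0$, the same argument with $L=1/c_0$ proves the last assertion of Remark
\ref{rem:compare}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Any $\Psi$ takes the same value on the two laws of Theorem \ref{thm:lower}, so the
triangle inequality gives the first bound. The second holds because $\bG(z)$ is a
function of $\Sigma$, and the third is Theorem \ref{thm:upper}. The last assertion
follows from $\kappa_2(z)=\sqrt2\,\eta^{-2}$.
\end{proof}

\section{Application to Kernel Methods}\label{sec:RF}

This section proves Theorem \ref{thm:RF}. Replacing $(\Phi,\lambda)$ by
$(\rho\Phi,\rho^2\lambda)$ multiplies $\tilde\lambda$ by $\rho^2$. It leaves both
predictors unchanged, as well as the denominator in the definition of
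$\mathcal B_n$.

\subsection{Upper bound}

Let $-\lambda\in\mathcal D_n$. After dividing the features by $\sqrt\lambda$,
Assumptions \ref{ass:norm} hold with $z=-1$, $\zeta=i$, $w=1$ and $L=1/\lambda$. We
must bound the normalized error by $C\eps\sqrt\ell$.

Here $\fb$ is purely imaginary with $|\fb|\le1$. So $h_\fb=1/|\fb|$ and
$\|\fb\Sigma\Rb\|\le1$. Proposition \ref{prop:b} and Lemma \ref{lem:det} give
\begin{equation}\label{eq:real}
\|\fm-\fb\|_{L^{4\ell}}\le C\eps\sqrt\ell\,|\fb|^{3/2},\qquad
\|\Sigma^{1/2}\Rb\|\le|\fb|^{-1/2}.
\end{equation}

\begin{lem}\label{lem:RF}
For $v=\Sigma^{1/2}u$, with $u$ a real unit vector,
\[
\|(\fm-\fb)\,v^\top Hx\|_{L^2}\le C\eps\sqrt\ell,\qquad
\big\|\Sigma^{1/2}\big(\fb\E[H]-\fc\Rc\big)\Sigma^{1/2}\big\|\le C\eps\sqrt\ell .
\]
\end{lem}

\begin{proof}
Put $M_0=1+|\fb|\,\|\Sigma^{1/2}\E[H]\Sigma^{1/2}\|$, which is finite. In the order of
symmetric matrices we have $\Pi^2=(K+I_p)^{-1}\le\Pi_-^2=-iH$. So \eqref{eq:Rx} gives
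$\|v^\top Rx\|_{L^2}^2\le M_0/|\fb|$. Since $\|v\|\le\sqrt L$, Lemma \ref{lem:Hx} and
\eqref{eq:linear} give
\[
\|v^\top Hx\|_{L^2}\le C\sqrt{M_0}\,|\fb|^{-3/2},\qquad\|v^\top Hx\|_{L^4}\le CL .
\]
Define $q$ by $\frac1q=\frac12-\frac1{4\ell}$. Interpolating between these two bounds
puts the weight $1/\ell$ on the second, and $L^{1/\ell}=e$. Hence
$\|v^\top Hx\|_{L^q}\le C\sqrt{M_0}\,|\fb|^{-3/2}$. By H\"older's inequality and
\eqref{eq:real},
\begin{equation}\label{eq:M0}
\|(\fm-\fb)\,v^\top Hx\|_{L^2}\le C\eps\sqrt{\ell M_0}.
\end{equation}

The computation that led to \eqref{eq:decomp}, with \eqref{eq:LOO}, also gives
\[
\E[H]-\Rb=\Big(\E\big[(\fm-\fb)Hxx^\top\big]-\frac1n\E\big[Rxx^\top H\big]\Big)\Rb .
\]
Multiply on the left by $\fb v^\top$, and on the right by $\Sigma^{1/2}u'$ with $u'$ a
real unit vector. By the Cauchy-Schwarz inequality and $\|\fb\Sigma\Rb\|\le1$, the
first term is bounded by the left side of \eqref{eq:M0}. The second is at most
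\[
\frac{|\fb|}n\,\|v^\top Rx\|_{L^2}\,\sqrt L\,\|\Sigma^{1/2}\Rb\|
\le\frac{\sqrt{LM_0}}n\le\eps\sqrt{M_0}.
\]
Therefore
\begin{equation}\label{eq:M1}
\big\|\fb\,\Sigma^{1/2}(\E[H]-\Rb)\Sigma^{1/2}\big\|\le C\eps\sqrt{\ell M_0}.
\end{equation}
It follows that $M_0\le2+C\sqrt{M_0}$, so $M_0\le C$. The first assertion is now
\eqref{eq:M0}. The second follows from \eqref{eq:M1}, from the identity
$\fb\Sigma\Rb-\fc\Sigma\Rc=-\zeta(\Rb-\Rc)$, and from Proposition \ref{prop:stab}
with $r=\infty$.
\end{proof}

Let $\phi=\Phi^{(1)}(\cX_0)$ and $k_0=\E[\phi x]=\cK(\cX_0,\cX)^\top$. By the
Cauchy-Schwarz inequality,
$\|\Sigma^{-1/2}k_0\|\le\|\phi\|_{L^2}=\cK(\cX_0,\cX_0)^{1/2}$. Exchangeability and
\eqref{eq:LOO} give $\E[\hat f^{(RF)}_\lambda(\cX_0)]=-\E[\phi\,\fm\,x^\top H\cY]$. We
also have $-\fc\Rc=(\Sigma+\tilde\lambda I_p)^{-1}$. Since $H$ is independent of
$(\phi,x)$,
\[
\E[\hat f^{(RF)}_\lambda(\cX_0)]-\hat f^{(K)}_{\tilde\lambda}(\cX_0)
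=-\E\big[\phi\,(\fm-\fb)\,x^\top H\cY\big]-k_0^\top\big(\fb\E[H]-\fc\Rc\big)\cY .
\]
By Lemma \ref{lem:RF}, each term is at most
$C\eps\sqrt\ell\,\|\phi\|_{L^2}\|\Sigma^{-1/2}\cY\|$ in modulus. As
$\eps^2\ell=\log(1/\lambda)/(n\lambda)$, this is the upper bound of Theorem
\ref{thm:RF}. The value of the feature at the test point only had to be square
integrable.

\subsection{Lower bound and threshold}

Let $-\lambda\in\mathcal D_n$, and take the vectors $x^\pm$ from the proof of Theorem
\ref{thm:lower}, with $z=-\lambda$ and $r=\infty$. Replace their $p-d$ zero coordinates
by independent centered Gaussian variables of a small variance $\varsigma^2\le1$. The
laws stay in $\mathcal C_{n,p}$, and their common covariance becomes diagonal and
invertible. By dominated convergence, \eqref{eq:entry} remains true for small
$\varsigma$, with half the constant.

Define two feature processes by $\Phi^\pm(\cX_i)=x_i^\pm$ for $1\le i\le p$, where
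$x_i^\pm$ now denotes the $i$-th coordinate, and by $\Phi^\pm=0$ elsewhere. They have
the same kernel, hence the same $\hat f^{(K)}_{\tilde\lambda}$. Take $\cX_0=\cX_1$ and
$\cY=e_1$. The denominator in $\mathcal B_n$ equals $1$, and
\[
\hat f^{(RF)}_\lambda(\cX_1)=\big(K\cG_K(-\lambda)\big)_{11}=1-\lambda\,\cG_K(-\lambda)_{11}.
\]
By \eqref{eq:entry}, the two average predictors differ by at least
$c\,(\log(1/\lambda)/(n\lambda))^{1/2}$. One of them is at least half that far from
the kernel predictor, which is the lower bound.

Multiplying the features by $\rho\le1$ preserves Assumptions \ref{ass:main}, so
$\mathcal B_n$ is a non-increasing function of $\lambda$. For $n\ge C$ there is
$\lambda_*\le c_0$ with $n\lambda_*=C_0\log(1/\lambda_*)$. For every $\lambda<\lambda_*$
we then have $\mathcal B_n(\lambda)\ge\mathcal B_n(\lambda_*)\ge c$.

These bounds show that $\mathcal B_n(\lambda_n)\to0$ if and only if
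$\log(1/\lambda_n)/(n\lambda_n)\to0$. If $n\lambda_n/\log n\to\infty$, this holds because
$\log(1/\lambda_n)\le\log n$ for large $n$. If instead $n\lambda_n\le A\log n$ along a
subsequence, then $\log(1/\lambda_n)/(n\lambda_n)\ge1/(2A)$ eventually along it. This
completes the proof of Theorem \ref{thm:RF}. \qed

\end{document}
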